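\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pdim}{Pdim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ATT}{\mathcal{A}_{\mathrm{TT}}}
\newcommand{\HTT}{\mathcal{H}_{\mathrm{TT}}}
\newcommand{\Edet}{E_{\mathrm{det}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A second-moment proof of the learning guarantee\\ for local tensor-train surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

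\begin{abstract}
Every prediction of a trained quantum model costs time on a quantum device. Nair and Ferrie showed that, on a patch of the input space, such a model can be replaced by a classical tensor-train (TT) surrogate fitted by least squares, with a risk bound made of Taylor, compression and estimation terms. We give a short proof of their theorem. Once a rescaled label is appended to the feature vector, the losses of all hypotheses become quadratic forms in one second-moment matrix. A variance computation and McDiarmid's inequality control this matrix, and Cauchy--Schwarz gives the risk bound. The argument needs no VC theory, covering numbers, symmetrization or contraction. It also proves more: the pseudo-dimension factor disappears from the risk bound and the sample complexity, so the estimation term does not depend on the bond dimension.
\end{abstract}

\section{Introduction}

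In quantum machine learning, a classical surrogate is a function that reproduces the outputs of a trained circuit and can be evaluated without running it. Schreiber et al.\ \cite{Schreiber} built surrogates from the Fourier expansion of reuploading models, and Jerbi et al.\ \cite{Jerbi} studied shadow models, which are trained with quantum resources and deployed classically. More recently, Shin et al.\ \cite{Shin} used tensor cross interpolation to learn functions computed by quantum devices. Nair and Ferrie \cite{NF} treat the model as a smooth black box on a small patch and fit a polynomial whose coefficients form a tensor train \cite{Oseledets}. Their main result \cite[Thms.~7.4 and~7.5]{NF} bounds the risk and sample complexity of this local TT surrogate (LTTS).

Their statistical argument starts from the pseudo-dimension bound of Khavari and Rabusseau \cite{KR}, which rests on real algebraic geometry. It passes from predictors to squared losses through Sauer's lemma and a lemma of Blumer et al.\ \cite{Blumer} on unions, and ends with a uniform convergence theorem \cite[Thm.~11.8]{Mohri}. The hypothesis class, however, also lies in a Euclidean ball of linear predictors, whose radius already appears in the bound. Dimension-free rates for such balls are well known; see Bartlett and Mendelson \cite{BM} and \cite[Ch.~11]{Mohri}. Their standard proof has four steps: bounded differences, symmetrization, the contraction inequality for Rademacher averages, and a variance computation.

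For the squared loss, the first and last of these steps suffice. The ideas we combine to see this are not new. Concentration of an empirical second-moment matrix by bounded differences goes back to Shawe-Taylor and Cristianini \cite{STC}, and was used for kernel PCA by Zwald and Blanchard \cite{ZB}. The reduction of least squares to the Gram matrix of features and label appears, for example, in Catoni \cite[Sec.~4.1]{Catoni}. The definitions and the Taylor--TT certificate are those of \cite{NF}. What we add is the observation that, with the label scaled correctly, the Gram matrix argument gives the whole LTTS guarantee, with the same confidence term and a smaller complexity term.

\section*{Framework overview}

\noindent\textbf{Deterministic certificate} (Theorem~\ref{thm:det}).
Taylor's theorem on a line segment shows that the best risk in the TT class is at most an explicit quantity $\Edet^2$.

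\medskip\noindent\textbf{Statistical guarantee} (Theorem~\ref{thm:erm}).
Let $M$ be the bound on the squared loss used in \cite{NF}. With probability at least $1-\delta$, empirical risk minimization (ERM) on $n$ samples comes within
\[
M\sqrt{2/n}\,\bigl(1+\sqrt{\log(1/\delta)}\bigr)
\]
of the best risk. McDiarmid's inequality is the only result quoted in the proof.

\medskip\noindent\textbf{Local guarantee} (Theorem~\ref{thm:main}).
Adding the two estimates gives the main theorem, and Corollary~\ref{cor:NF} recovers the form stated in \cite{NF}. That form mentions the order of a pseudo-dimension. We verify this order in the appendix, although no risk or sample bound here depends on it.

\section{Truncated Taylor Model and Tensor-Train Embedding}

Fix integers $N,\chi\ge1$ and $p\ge0$. For vectors, matrices and tensors, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the entrywise Euclidean (Frobenius) inner product and norm.

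\begin{definition}[Patch and target]\label{def:patch}
For $x_0\in\R^N$ and $r>0$, let $\cB=x_0+[-r,r]^N$, and let $\xi=\xi(x)=(x-x_0)/r\in[-1,1]^N$ for $x\in\cB$. The target is a real function $g\in C^{p+1}(\cB)$, with derivative bounds
\[
C_{p+1}=\sup_{x\in\cB}\max_{|\alpha|=p+1}|\partial^\alpha g(x)|,
\qquad
C_{\le p}=\sup_{x\in\cB}\max_{|\alpha|\le p}|\partial^\alpha g(x)|.
\]
\end{definition}

\begin{definition}[Features and Taylor tensor]
Tensors are real and indexed by $\alpha\in\{0,\dots,p\}^N$. Put
\[
\Phi(\xi)[\alpha]=\frac{\xi^\alpha}{\alpha!},
\qquad
h_A(x)=\ip{A}{\Phi(\xi(x))},
\qquad
A^\star[\alpha]=
\begin{cases}
r^{|\alpha|}\,\partial^\alpha g(x_0),&|\alpha|\le p,\\
0,&|\alpha|>p.
\end{cases}
\]
\end{definition}

With $K=\bigl(\sum_{k\ge0}(k!)^{-2}\bigr)^{1/2}$, every $\xi\in[-1,1]^N$ satisfies
\begin{equation}\label{eq:feature}
\|\Phi(\xi)\|^2=\prod_{i=1}^N\sum_{k=0}^p\frac{\xi_i^{2k}}{(k!)^2}\le K^{2N}.
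\end{equation}

\begin{definition}[TT class]\label{def:tt}
A tensor has TT-rank at most $\chi$ if $A[\alpha]=G_1[\alpha_1]\cdots G_N[\alpha_N]$ for matrices $G_k[j]$ of size $\chi_{k-1}\times\chi_k$, where $\chi_0=\chi_N=1$ and all $\chi_k\le\chi$. For $\Lambda\ge0$, let $\ATT(\Lambda,\chi)$ be the set of such tensors with $\|A\|\le\Lambda$, and put
\[
\HTT(\Lambda,\chi)=\{h_A:A\in\ATT(\Lambda,\chi)\},
\qquad
\varepsilon_{\mathrm{TT}}(\Lambda,\chi)=\inf_{A\in\ATT(\Lambda,\chi)}\|A^\star-A\|.
\]
The local class is the one with norm budget
\[
\Lambda=\Lambda^\star(r):=C_{\le p}\Bigl(\sum_{k=0}^p\binom{N+k-1}{k}r^{2k}\Bigr)^{1/2}.
\]
\end{definition}

\section{Deterministic Error Bounds}

\begin{theorem}[Taylor--TT certificate]\label{thm:det}
For every tensor $A$ and every $x\in\cB$,
\[
|g(x)-h_A(x)|\le\frac{C_{p+1}(rN)^{p+1}}{(p+1)!}+K^N\|A^\star-A\|.
\]
\end{theorem}

\begin{proof}
Let $\varphi(t)=g(x_0+tr\xi)$ for $t\in[0,1]$, so that $\varphi^{(k)}(t)=r^k\bigl((\sum_i\xi_i\partial_i)^kg\bigr)(x_0+tr\xi)$. The multinomial theorem gives $\sum_{k\le p}\varphi^{(k)}(0)/k!=h_{A^\star}(x)$. Moreover, $\varphi^{(p+1)}(t)$ is a sum of $N^{p+1}$ terms, each of absolute value at most $r^{p+1}C_{p+1}$. Since $\varphi(1)=g(x)$, Taylor's theorem bounds $|g(x)-h_{A^\star}(x)|$ by the first term. By Cauchy--Schwarz and \eqref{eq:feature}, $|h_{A^\star}(x)-h_A(x)|$ is at most the second.
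\end{proof}

\section{Statistical Learning Framework}

\begin{definition}[Regression model and risks]\label{def:model}
The samples $(X_i,Y_i)_{i=1}^n$ are independent copies of a pair $(X,Y)$ such that $X\in\cB$, $\E[Y\mid X]=g(X)$ and $|Y|\le Y_{\max}$ almost surely. Put
\[
R(h)=\E(h(X)-g(X))^2,\qquad
L(h)=\E(h(X)-Y)^2,\qquad
\hat L_n(h)=\frac1n\sum_{i=1}^n(h(X_i)-Y_i)^2.
\]
An ERM over a class is a minimizer of $\hat L_n$ in that class.
\end{definition}

The model of \cite{NF}, with signal bounded by $G_{\max}$ and conditionally centered noise bounded by $\sigma$, is the case $Y_{\max}=G_{\max}+\sigma$. Because $\E[Y-g(X)\mid X]=0$, the cross term vanishes when the square in $L$ is expanded, and
\begin{equation}\label{eq:noise}
L(h)=R(h)+\E(Y-g(X))^2.
\end{equation}

\section{PAC Bounds via Second Moments}

We use \emph{McDiarmid's inequality} \cite{McDiarmid} in the following form. Let $Z_1,\dots,Z_n$ be independent with values in a set $\mathcal Z$. Suppose that a measurable $F:\mathcal Z^n\to\R$ changes by at most $c$ when any one argument is changed. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
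\[
F(Z_1,\dots,Z_n)\le\E F(Z_1,\dots,Z_n)+c\sqrt{\tfrac n2\log(1/\delta)}.
\]
We also use, once for data and once for hypotheses, that any two vectors satisfy
\begin{equation}\label{eq:rankone}
\|uu^\top-vv^\top\|^2=\|u\|^4+\|v\|^4-2\ip{u}{v}^2\le\|u\|^4+\|v\|^4.
\end{equation}

\subsection{Uniform convergence and ERM}

\begin{theorem}[Excess-risk bound]\label{thm:erm}
Let $\Lambda\ge0$, $M=(\Lambda K^N+Y_{\max})^2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all tensors $A,B$ of norm at most $\Lambda$ with $\hat L_n(h_B)\le\hat L_n(h_A)$ satisfy
\[
R(h_B)-R(h_A)\le M\sqrt{\frac2n}\,\Bigl(1+\sqrt{\log(1/\delta)}\Bigr).
\]
\end{theorem}

\begin{proof}
If $\Lambda=0$ then $A=B$, so assume $\Lambda>0$. Regard tensors as vectors, let $s=(\Lambda Y_{\max}/K^N)^{1/2}$, and append one coordinate:
\[
w_A=(A,\;s),\qquad Z=\bigl(\Phi(\xi(X)),\;-Y/s\bigr).
\]
(If $Y_{\max}=0$, omit this coordinate.) Then $h_A(X)-Y=\ip{w_A}{Z}$. For $\|A\|\le\Lambda$, and using \eqref{eq:feature},
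\[
\|w_A\|^2\le a:=\frac{\Lambda}{K^N}\sqrt M,
\qquad
\|Z\|^2\le b:=\frac{K^N}{\Lambda}\sqrt M,
\qquad ab=M.
\]
Let $Z_i$ be the vector formed from the $i$-th sample. Then
\begin{equation}\label{eq:gap}
L(h_A)-\hat L_n(h_A)=\ip{w_Aw_A^\top}{\Delta},
\qquad\text{where}\quad
\Delta:=\E ZZ^\top-\frac1n\sum_{i=1}^nZ_iZ_i^\top .
\end{equation}

By independence,
\[
\E\|\Delta\|^2=\frac1n\bigl(\E\|Z\|^4-\|\E ZZ^\top\|^2\bigr)\le\frac{b^2}{n},
\]
so $\E\|\Delta\|\le b/\sqrt n$. By \eqref{eq:rankone}, changing one $Z_i$ within the ball $\|z\|^2\le b$ changes $\|\Delta\|$ by at most $\sqrt2\,b/n$. McDiarmid's inequality therefore gives, with probability at least $1-\delta$,
\[
\|\Delta\|\le\frac{b}{\sqrt n}\Bigl(1+\sqrt{\log(1/\delta)}\Bigr).
\]

On this event, take any $A,B$ as in the statement. Then
\[
R(h_B)-R(h_A)=L(h_B)-L(h_A)
\le\ip{w_Bw_B^\top-w_Aw_A^\top}{\Delta}
\le\sqrt2\,a\,\|\Delta\|.
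\]
The equality is \eqref{eq:noise}. The first inequality uses \eqref{eq:gap} and $\hat L_n(h_B)\le\hat L_n(h_A)$, and the second uses Cauchy--Schwarz and \eqref{eq:rankone}. Since $ab=M$, the claim follows.
\end{proof}

\subsection{LTTS guarantee: risk bound and sample complexity}

\begin{theorem}[LTTS guarantee]\label{thm:main}
Assume Definitions~\ref{def:patch} and~\ref{def:model}. Let $\Lambda\ge0$, $n\ge1$ and $\delta\in(0,1)$, and let $\hat h$ be an ERM over $\HTT(\Lambda,\chi)$. Put
\[
\Edet=\frac{C_{p+1}(rN)^{p+1}}{(p+1)!}+K^N\varepsilon_{\mathrm{TT}}(\Lambda,\chi),
\qquad
M=(\Lambda K^N+Y_{\max})^2.
\]

\noindent\textbf{(i) Risk bound.} With probability at least $1-\delta$,
\[
R(\hat h)\le\Edet^2+M\sqrt{\frac2n}+2M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]

\noindent\textbf{(ii) Sample complexity.} For $\eta>0$, we have $R(\hat h)\le\Edet^2+\eta$ with probability at least $1-\delta$ whenever
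\[
n\ge\frac{4M^2}{\eta^2}\Bigl(1+\log\frac1\delta\Bigr).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:det} gives $\inf_{A\in\ATT(\Lambda,\chi)}R(h_A)\le\Edet^2$. Apply Theorem~\ref{thm:erm} with $h_B=\hat h$ and take the infimum over $A\in\ATT(\Lambda,\chi)$ to obtain (i). Part (ii) follows from (i) and $(1+\sqrt t)^2\le2(1+t)$.
\end{proof}

\begin{corollary}[The guarantee of Nair and Ferrie]\label{cor:NF}
In the same setting, let $d>0$ be any number with $d\log(en/d)\ge1/4$, for example any $d\in[1,n]$. With probability at least $1-\delta$,
\[
R(\hat h)\le\Edet^2+2M\sqrt{\frac{2d\log(en/d)}{n}}+2M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Moreover, $R(\hat h)\le\Edet^2+\eta$ with probability at least $1-\delta$ whenever
\[
n\ge\frac{5M^2}{\eta^2}\Bigl(d\log\frac{en}{d}+\log\frac2\delta\Bigr).
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main}, use $2\sqrt{d\log(en/d)}\ge1$ for (i) and $5(\frac14+\log2)\ge4$ for (ii).
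\end{proof}

Theorem~7.4 of \cite{NF} is the risk bound with $d=\Pdim(\cG)$, the pseudo-dimension of the loss class
\[
\cG=\{(x,y)\mapsto(h(x)-y)^2:h\in\HTT(\Lambda,\chi)\}.
\]
Both parts of their Theorem~7.5 follow on setting $\Lambda=\Lambda^\star(r)$. Here $d\ge1$ when $\Lambda>0$, since the class then contains every constant in $[-\Lambda,\Lambda]$. When $\Lambda=0$ the class is $\{0\}$, and $R(\hat h)\le\Edet^2$ holds for every sample.

\begin{remark}[Range of $n$]
The range of $n$ is left implicit in \cite{NF}. The factor $d\log(en/d)$ there comes from the growth estimate $(en/d)^d$, which assumes $n\ge d$, and it is negative for $n<d/e$. For $d\ge1$, Corollary~\ref{cor:NF} covers all $n\ge d$. It even covers all $n\ge(d+\frac12)/e$, because then $d\log(en/d)\ge d(en-d)/(en)\ge\frac12\min\{d,en-d\}\ge\frac14$. Theorem~\ref{thm:main} holds for every $n\ge1$.
\end{remark}

\section{Application to Quantum Learning Models}

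As in \cite{NF}, let $g(x)=\Tr\bigl(O\,U(x)\rho\,U(x)^\dagger\bigr)$, where the input enters a finite circuit through gates $e^{-ix_jH}$ with Hermitian matrices $H$. This function is smooth. A label obtained by averaging measurements of $O$ has conditional mean $g(X)$ and is bounded by the operator norm $\|O\|_{\mathrm{op}}$. By Theorem~\ref{thm:main}, ERM over the local class reaches risk $\Edet^2+\eta$ with probability at least $1-\delta$ once
\[
n\ge\frac{4\bigl(\Lambda^\star(r)K^N+\|O\|_{\mathrm{op}}\bigr)^4}{\eta^2}\Bigl(1+\log\frac1\delta\Bigr).
\]
This holds for every bond dimension, even with one measurement per input.

\section{Discussion}

The estimation part of the LTTS guarantee follows from the norm budget alone, and the TT structure enters the risk bound only through $\varepsilon_{\mathrm{TT}}$. The event in Theorem~\ref{thm:erm} does not involve $\chi$. For fixed $\Lambda$, the bond dimension may therefore be chosen after seeing the data at no cost in the bound.

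Two limitations of \cite{NF} remain. The sample bound still contains the factor $K^{4N}$, and the theorem does not provide an efficient way to compute the ERM.

\appendix
\section{Appendix: Order of the Pseudo-Dimension}

The statement in \cite{NF} also records that $\Pdim(\cG)=O(N(p+1)\chi^2\log N)$. Nothing above uses this. For completeness we derive it by the counting argument of Goldberg and Jerrum \cite{GJ} and Khavari and Rabusseau \cite{KR}, applied directly to the loss. It relies on Warren's theorem \cite{Warren}: if $q\ge D$, then $q$ real polynomials of degree at most $k\ge1$ in $D$ variables realize at most $(4ekq/D)^D$ sign vectors in $\{-1,1\}^q$.

Recall that $\Pdim(\cG)$ is the supremum of those $q$ for which there are points $(x_i,y_i)$ and thresholds $t_i$, $1\le i\le q$, such that the inequalities $\ell(x_i,y_i)>t_i$ take all $2^q$ patterns of truth values as $\ell$ ranges over $\cG$.

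\begin{lemma}
With $D=N(p+1)\chi^2$, we have $\Pdim(\cG)\le2D\log_2(16eN)$.
\end{lemma}

\begin{proof}
Pad the matrices in Definition~\ref{def:tt} with zeros so that $\chi_k=\chi$ for $0<k<N$. Each $(h_A(x_i)-y_i)^2-t_i$ is then a polynomial of degree at most $2N$ in $D$ variables, namely the matrix entries and possibly some unused variables. Suppose that all $2^q$ patterns occur, and choose one witness for each. Raising the thresholds slightly preserves these patterns and removes all ties. If $q<D$ there is nothing to prove. Otherwise put $u=q/D$. Warren's theorem and $u\le2\cdot2^{u/2}$ give
\[
2^u\le8eNu\le16eN\,2^{u/2},
\]
so $u\le2\log_2(16eN)$.
\end{proof}

\end{document}
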